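# A short proof of the PTAS for polynomials of fixed degree over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum of a form $p$ of degree $d\ge 2$ on the standard simplex. It is bounded from above by minimizing over a rational grid, and from below by Pólya's hierarchy. De Klerk, Laurent and Parrilo estimated both errors in terms of the range of $p$ and deduced a polynomial time approximation scheme for fixed $d$. We derive both estimates from one application of Lagrange's interpolation formula, which writes $p$ on the simplex as a linear combination of $d$ of its Bernstein approximations. The proof needs no estimate for the coefficients of $p$, and it lowers the constant $\binom{2d-1}{d}d^d$ to $(d-1)^{d-1}$.

*MSC:* 90C26; 90C60; 41A10

*Keywords:* Global optimization; Positive polynomial; Pólya's theorem; Bernstein approximation; Approximation algorithm

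## 1. Introduction

### 1.1. The problem and its complexity

Let $p(x)=\sum_{|\alpha|=d}p_\alpha x^\alpha$ be a real form of degree $d$ in $n$ variables (the zero form is allowed). As usual, $|\alpha|:=\sum_i\alpha_i$, $\alpha!:=\prod_i\alpha_i!$ and $x^\alpha:=\prod_i x_i^{\alpha_i}$ for $\alpha\in\mathbb Z^n_+$. Put

$$\sigma:=x_1+\dots+x_n,\qquad \Delta:=\{x\in\mathbb R^n_+\mid \sigma(x)=1\},$$

and let $p_{\min}$ and $p_{\max}$ be the extreme values of $p$ on the simplex $\Delta$. The problem is to approximate $p_{\min}$. This covers arbitrary polynomials, since multiplying a monomial by a power of $\sigma$ does not change it on $\Delta$.

Exact computation is NP-hard even for $d=2$, by the Motzkin–Straus formula for the stability number of a graph [11]. A *polynomial time approximation scheme* (PTAS) finds, for each fixed $\varepsilon>0$, a point $x\in\Delta$ with

$$p(x)-p_{\min}\le\varepsilon\,(p_{\max}-p_{\min}),$$

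in time polynomial in $n$ and in the bit size of the (rational) coefficients of $p$.

### 1.2. Upper bounds from a rational grid

For an integer $k\ge1$, put

$$\Delta(k):=\{\beta/k\mid\beta\in\mathbb Z^n_+,\ |\beta|=k\},\qquad p_{\Delta(k)}:=\min_{x\in\Delta(k)}p(x).$$

Then $p_{\Delta(k)}\ge p_{\min}$, and the grid $\Delta(k)$ has at most $n^k$ points. Bomze and de Klerk [2] showed that these bounds give a PTAS for $d=2$. Nesterov [12] found a probabilistic proof, which also handles sums of square-free monomials.

### 1.3. Lower bounds from Pólya's theorem

Write $f\succeq g$ when $f-g$ has nonnegative coefficients. This relation is preserved by multiplication by $\sigma$. For an integer $r\ge0$, put

$$p^{(r)}_{\min}:=\max\{\lambda\mid \sigma^rp\succeq\lambda\,\sigma^{r+d}\}. \tag{1.1}$$

Evaluating at a minimizer shows that $p^{(r)}_{\min}\le p_{\min}$. These bounds converge to $p_{\min}$ by Pólya's theorem [13], which was made quantitative by Powers and Reznick [14].

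The main theorem of de Klerk, Laurent and Parrilo controls both approximations through the parameter

$$w_r(d):=\prod_{u=1}^{d-1}\Bigl(1-\frac{u}{r+d}\Bigr).$$

**Theorem 1.1** ([7, Theorem 1.3]). *For every form $p$ of degree $d\ge1$ and every integer $r\ge0$,*

$$p_{\min}-p^{(r)}_{\min}\le\Bigl(\frac1{w_r(d)}-1\Bigr)\binom{2d-1}{d}d^d\,(p_{\max}-p_{\min}), \tag{1.2}$$

$$p_{\Delta(r+d)}-p_{\min}\le\bigl(1-w_r(d)\bigr)\binom{2d-1}{d}d^d\,(p_{\max}-p_{\min}). \tag{1.3}$$

The proof in [7] has two stages. The first follows [14] and bounds the errors by means of the scaled coefficients $p_\alpha\alpha!/d!$. The second, [7, Theorem 2.2], bounds the range of these coefficients in terms of $p_{\max}-p_{\min}$. It uses an inner product on forms, a pair of dual bases, and estimates for the entries and the sparsity of a change of basis matrix.

The later proofs for general $d$ that we know of keep the second stage. De Klerk, Laurent and Sun [8] reprove (1.3) using Bernstein approximation and identities for Stirling numbers, and finish by quoting [7, Theorem 2.2]. The refinements in [9,15] quote it as well. Recently, Bernasconi, Castiglioni, Celli and Farina [1] obtained the PTAS, with grid denominator of order $1/\varepsilon^2$, from Bernstein approximation and a concentration argument. They too import the coefficient estimate [1, Lemma 2.1].

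### 1.4. Main results

We give a proof that works with the values of $p$ directly, so that the second stage is not needed. It yields the following stronger statement.

**Theorem 1.2.** *For every form $p$ of degree $d\ge2$ and every integer $r\ge0$,*

$$\bigl(p_{\min}-p^{(r)}_{\min}\bigr)+\frac{p_{\Delta(r+d)}-p_{\min}}{w_r(d)}\le\Bigl(\frac1{w_r(d)}-1\Bigr)(d-1)^{d-1}\,(p_{\max}-p_{\min}). \tag{1.4}$$

Both terms on the left are nonnegative. Dropping one or the other gives (1.2) and (1.3), with the smaller constant $(d-1)^{d-1}$. For $d=1$ both errors vanish, since the minimum is attained at a vertex and $p\succeq p_{\min}\sigma$. Thus Theorem 1.1 follows in full.

Since $1-w_r(d)\le\binom d2/(r+d)$, accuracy $\varepsilon$ is reached on a grid whose denominator depends only on $d$ and $\varepsilon$. Enumerating that grid gives the complexity result.

**Corollary 1.3** ([7, Theorem 1.7]). *For each fixed $d\ge2$, minimizing a form of degree $d$ over $\Delta$ admits a PTAS.*

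The idea of the proof is that the Bernstein approximation of order $s$ of $p$ is a polynomial in $1/s$ of degree less than $d$, with value $p$ at $1/s=0$. Hence $p$ can be recovered exactly from the orders $1,\dots,d-1$ and $r+d$. The last order has weight $1/w_r(d)$, and the other weights tend to zero as $r$ grows.

The ingredients are known. The use of Bernstein approximation for this problem comes from [8] and, in probabilistic language, from [12]. Lemma 2.1 below is a form of the classical moment formula for the multinomial distribution; compare [8, Section 5.1]. Combining Bernstein approximations of different orders is an instance of Richardson extrapolation and goes back to Butzer [3] and May [10]; see also [6]. The two errors are also treated jointly in [7, Section 2.1] and [15]. Our contribution is the observation that extrapolation from these particular orders, read coefficientwise, proves the whole theorem.

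## 2. Approximating forms by extrapolation: Proofs

Throughout, $d\ge2$, $r\ge0$ and $k:=r+d$. We use only Lagrange's interpolation formula and the multinomial identity

$$\sigma^s=\sum_{|\beta|=s}\frac{s!}{\beta!}\,x^\beta. \tag{2.1}$$

### 2.1. Expressing the Bernstein approximations as a polynomial in $1/s$

The Bernstein approximation of $p$ of order $s\ge1$ is the form

$$B_s:=\sum_{|\beta|=s}p(\beta/s)\,\frac{s!}{\beta!}\,x^\beta .$$

Comparing with (2.1) term by term gives

$$p_{\Delta(s)}\,\sigma^s\preceq B_s\preceq p_{\max}\,\sigma^s. \tag{2.2}$$

**Lemma 2.1.** *There is a polynomial $H(t)$ of degree at most $d-1$, whose coefficients are forms of degree $k$ in $x$, such that*

$$H(0)=\sigma^rp\qquad\text{and}\qquad H(1/s)=\sigma^{k-s}B_s\quad(s=1,\dots,k).$$

**Proof.** Write $s^{\underline j}:=s(s-1)\cdots(s-j+1)$ and $y^{\underline\alpha}:=\prod_i y_i^{\underline{\alpha_i}}$. Since $y^{\underline\alpha}$ equals $y^\alpha$ plus terms of lower degree, and $p(0)=0$, we can expand

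$$p(y)=\sum_{1\le|\alpha|\le d}a_\alpha\,y^{\underline\alpha},\qquad\text{where } a_\alpha=p_\alpha\text{ for }|\alpha|=d.$$

Applying the differential operator $x^\alpha\partial^\alpha$ to (2.1) gives

$$s^{\underline{|\alpha|}}\,x^\alpha\sigma^{s-|\alpha|}=\sum_{|\beta|=s}\beta^{\underline\alpha}\,\frac{s!}{\beta!}\,x^\beta,$$

both sides being zero if $|\alpha|>s$. As $p(\beta/s)=s^{-d}p(\beta)$, it follows that

$$\sigma^{k-s}B_s=\sum_{1\le|\alpha|\le d}\frac{s^{\underline{|\alpha|}}}{s^d}\;a_\alpha\,x^\alpha\sigma^{k-|\alpha|}. \tag{2.3}$$

For $1\le j\le d$ and $t=1/s$ we have $s^{\underline j}/s^d=t^{d-j}\prod_{u=1}^{j-1}(1-ut)$. This is a polynomial in $t$ of degree $d-1$, whose value at $t=0$ is $1$ if $j=d$ and $0$ otherwise. So the right side of (2.3) defines the required $H(t)$. $\square$

### 2.2. Estimating both approximations via Lagrange's formula

**Proof of Theorem 1.2.** Replacing $p$ by $p-p_{\min}\sigma^d$ shifts $p_{\min}$, $p_{\max}$, $p_{\Delta(k)}$ and $p^{(r)}_{\min}$ by the same amount. We may therefore assume that $p_{\min}=0$.

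Let $S:=\{1,\dots,d-1\}\cup\{k\}$. Lagrange's formula for $H$ at the $d$ nodes $1/s$ ($s\in S$), evaluated at $t=0$, reads

$$\sigma^rp=\sum_{s\in S}c_s\,\sigma^{k-s}B_s,\qquad c_s:=\prod_{u\in S\setminus\{s\}}\frac{s}{s-u}. \tag{2.4}$$

In particular, $c_k=1/w_r(d)$. Let $N$ be the sum of the absolute values of the negative weights $c_s$. By (2.2), $B_k\succeq p_{\Delta(k)}\sigma^k$, and $0\preceq\sigma^{k-s}B_s\preceq p_{\max}\sigma^k$ for all $s\in S$. Hence (2.4) gives

$$\sigma^rp\succeq\Bigl(\frac{p_{\Delta(k)}}{w_r(d)}-Np_{\max}\Bigr)\sigma^k,$$

and so, by definition (1.1),

$$\frac{p_{\Delta(k)}}{w_r(d)}-p^{(r)}_{\min}\le N\,p_{\max}. \tag{2.5}$$

It remains to bound $N$. For $s\le d-1$, the denominators $s-u$ in $c_s$ are nonzero integers, and one of them has absolute value $k-s\ge r+1$. Thus $|c_s|\le(d-1)^{d-1}/(r+1)$. Also, keeping only the last factor in the definition of $w_r(d)$, we have $1/w_r(d)\ge(r+d)/(r+1)$. Therefore

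$$N\le\frac{d-1}{r+1}\,(d-1)^{d-1}\le\Bigl(\frac1{w_r(d)}-1\Bigr)(d-1)^{d-1}.$$

Together with (2.5), this proves (1.4). $\square$

## 3. Concluding remarks

The proof of Theorems 1.1 and 1.2 is now complete. We record two by-products of the method.

### 3.1. Sharper bounds in the cases $d=2,3,4$

Undoing the normalization in (2.5), we find that every form of degree $d\ge2$ satisfies

$$p_{\min}-p^{(r)}_{\min}\le N\,(p_{\max}-p_{\min}),\qquad p_{\Delta(r+d)}-p_{\min}\le w_r(d)\,N\,(p_{\max}-p_{\min}).$$

The weights in (2.4) are explicitly

$$c_s=\frac{(-1)^{d-s}\,s^{d-1}}{(s-1)!\,(d-1-s)!\,(r+d-s)}\qquad(1\le s\le d-1).$$

Summing over the indices with $d-s$ odd gives the following values.

* For $d=2$, $N=1/(r+1)$ and $w_r(2)N=1/(r+2)$. These are the factors in [2] and [7, Theorem 3.2].
* For $d=3$, $N=4/(r+1)$ and $w_r(3)N=4(r+2)/(r+3)^2$. The first improves the factor $4(r+3)/((r+1)(r+2))$ in [7, Theorem 3.3]. The second is the factor in [8, Corollary 2].
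* For $d=4$, $N=\frac{27}{2(r+1)}+\frac1{2(r+3)}\le\frac{14}{r+1}$.

So the quadratic and cubic bounds in terms of the range, which were proved by separate computations, are special cases of the general argument.

### 3.2. Polynomial dependence on the degree

Section 2.2 uses only $d$ of the $k$ values $H(1/s)$ in Lemma 2.1. For large $k$, using more of them gives a constant that is polynomial in $d$.

We need A. A. Markov's inequality [5, Chapter 3]: a real polynomial $h$ of degree at most $m$ satisfies

$$\max_{[a,b]}|h'|\le\frac{2m^2}{b-a}\,\max_{[a,b]}|h|.$$

Its use for passing from a discrete set to an interval is classical. We borrow its application to samples at the points $1/s$ from the work of Chen, Garza-Vargas, Tropp and van Handel on random matrices [4].

**Theorem 3.1.** *Let $p$ be a form of degree $d\ge2$, and let $r\ge0$ be an integer with $r+d\ge8(d-1)^4$. Then*

$$p_{\Delta(r+d)}-p^{(r)}_{\min}\le\frac{4(d-1)^4}{r+d}\,(p_{\max}-p_{\min}).$$

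**Proof.** Put $m:=d-1$, $k:=r+d$ and $R:=p_{\max}-p_{\min}$. After adding a multiple of $\sigma^d$ to $p$, we may assume that $|p|\le R/2$ on $\Delta$. Write the polynomial of Lemma 2.1 as

$$H(t)=\sum_{|\beta|=k}h_\beta(t)\,\frac{k!}{\beta!}\,x^\beta,$$

and fix $\beta$. Then $\deg h_\beta\le m$ and $h_\beta(1/k)=p(\beta/k)$. By (2.2), $|h_\beta(1/s)|\le R/2$ for $s=1,\dots,k$.

Let $M$ be the maximum of $|h_\beta|$ on $J:=[0,1/(2m^2)]$. Markov's inequality gives $|h_\beta'|\le4m^4M$ on $J$.

Consider the nodes $1/s$ with $2m^2\le s\le k$. The largest is the right endpoint of $J$, consecutive ones are less than $1/(4m^4)$ apart, and the smallest is at most $1/(8m^4)$. Hence every point of $J$ lies within $1/(8m^4)$ of a node. It follows that $M\le R/2+M/2$, that is, $M\le R$. Consequently

$$h_\beta(0)\ge h_\beta(1/k)-\frac{4m^4R}{k}\ge p_{\Delta(k)}-\frac{4m^4R}{k}.$$

This holds for every $\beta$, so $\sigma^rp=H(0)\succeq(p_{\Delta(k)}-4m^4R/k)\,\sigma^k$. Now apply (1.1). $\square$

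In particular, for $0<\varepsilon\le1/2$, the PTAS may use the grid with denominator $\lceil4(d-1)^4/\varepsilon\rceil$.

## References

Statement and section numbers in [1] and [8] refer to the arXiv versions.

[1] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, A unifying framework for quasi-polynomial optimization of fixed-degree polynomials, arXiv:2607.25693, 2026.

[2] I.M. Bomze, E. de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, J. Global Optim. 24 (2002) 163–185.

[3] P.L. Butzer, Linear combinations of Bernstein polynomials, Canad. J. Math. 5 (1953) 559–567.

[4] C.-F. Chen, J. Garza-Vargas, J.A. Tropp, R. van Handel, A new approach to strong convergence, arXiv:2405.16026, 2024.

[5] E.W. Cheney, Introduction to Approximation Theory, McGraw-Hill, New York, 1966.

[6] F. Costabile, M.I. Gualtieri, S. Serra, Asymptotic expansion and extrapolation for Bernstein polynomials with applications, BIT 36 (1996) 676–687.

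[7] E. de Klerk, M. Laurent, P.A. Parrilo, A PTAS for the minimization of polynomials of fixed degree over the simplex, Theoret. Comput. Sci. 361 (2006) 210–225.

[8] E. de Klerk, M. Laurent, Z. Sun, An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex, Math. Program. 151 (2015) 433–457; arXiv:1311.0173.

[9] E. de Klerk, M. Laurent, Z. Sun, An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution, SIAM J. Optim. 25 (2015) 1498–1514; arXiv:1407.2108.

[10] C.P. May, Saturation and inverse theorems for combinations of a class of exponential-type operators, Canad. J. Math. 28 (1976) 1224–1250.

[11] T.S. Motzkin, E.G. Straus, Maxima for graphs and a new proof of a theorem of Turán, Canad. J. Math. 17 (1965) 533–540.

[12] Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, Louvain-la-Neuve, 2003.

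[13] G. Pólya, Collected Papers, Vol. 2, MIT Press, Cambridge, MA, 1974, pp. 309–313.

[14] V. Powers, B. Reznick, A new bound for Pólya's theorem with applications to polynomials positive on polyhedra, J. Pure Appl. Algebra 164 (2001) 221–229.

[15] Z. Sun, A refined error analysis for fixed-degree polynomial optimization over the simplex, arXiv:1312.5873, 2013.
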